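# Two-sided error bounds and optimal parameter choice for discretized bang-bang control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic control problems with pointwise bounds and no control cost. They are approximated by variational discretization and a Tikhonov term centered at the midpoint of the bounds. Given bounds for the discretization errors of the state and adjoint equations, we determine the regularization parameter from a monotone scalar equation. The $L^1$-error of the resulting control is at most $2\eta_h$, where $\eta_h$ is an explicit integral of that control. If the exact solution is bang-bang, the error is also at least $\eta_h/2$. No measure or growth condition is needed for these bounds. Under a growth condition with unknown exponent $\kappa>0$, the rule attains the minimax rate with respect to perturbations of the operator. In the setting of Wachsmuth (2013), it improves both exponents of his rate for every $\kappa\ne1$. Under additional conditions, which include bounds $\pm1$ and an unattainable target, we also prove optimality on each individual problem, up to a fixed factor in the error levels.

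**Key words.** bang-bang control, Tikhonov regularization, parameter choice rule, a posteriori error estimate, minimax optimality

**AMS subject classifications.** 49M25, 49N45, 65J20, 65K15

## 1. Introduction

This article is concerned with the approximation of the problem

$$\text{minimize } J(u):=\tfrac12\|Su-z\|_Y^2\quad\text{over } U_{ad}:=\{u\in L^2(D): u_a\le u\le u_b\}. \tag{1.1}$$

The operator $S$ is linear and continuous from $L^2(D)$ into a Hilbert space $Y$. A control is called *bang-bang* if it equals $u_a$ or $u_b$ at almost every point.

Let $m:=(u_a+u_b)/2$ and $r:=(u_b-u_a)/2$. In computations, $S$ is replaced by an operator $S_h$ of finite rank, as in Hinze [9], and a penalty is added:

$$\text{minimize } \frac12\|S_hu-z\|_Y^2+\frac\alpha2\int_{\{r>0\}}\frac{(u-m)^2}{r}\,d\mu\quad\text{over } U_{ad}. \tag{1.2}$$

For $u_b=-u_a=1$ the penalty is the usual $\frac\alpha2\|u\|_{L^2}^2$. Proposition 2.4 treats the usual penalty for other bounds. Two questions arise.

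1. How should $\alpha$ depend on $h$ if the structure of the solution is unknown?
2. How large is the error of the control that has actually been computed?

We first recall earlier work. Let $\delta_2$ and $\delta_\infty$ bound the discretization errors as in Assumption 1.1 below. Wachsmuth [16] assumes that $S^*$ maps into $L^\infty(D)$ and that the optimal adjoint state satisfies

$$\mu\{|p_0|\le\epsilon\}\le c\,\epsilon^\kappa\qquad\text{for all }\epsilon>0. \tag{1.3}$$

He selects $\alpha$ by a discrepancy principle that does not involve $\kappa$. His main result [16, Theorem 2.7] bounds the $L^1$-error of the control by a multiple of

$$\delta_2^{\kappa}+\delta_\infty^{\kappa/(2-\kappa)}\quad(\kappa\le1),\qquad\qquad \delta_2^{2\kappa/(\kappa+1)}+\delta_\infty^{2\kappa/(\kappa+1)}\quad(\kappa>1). \tag{1.4}$$

This builds on Deckelnick, Hinze [4] and Wachsmuth, Wachsmuth [18]. Von Daniels [2] later proved the regularization rate $\alpha^\kappa$ for all $\kappa$. Estimates that are robust in $\alpha$ were derived by Wachsmuth [17] and von Daniels, Hinze [3].

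For the unregularized discretization of the Poisson problem and $\kappa\le1$, Fuica [7] proved an a posteriori bound of the form $c(\delta_2+\delta_\infty)^\kappa$. Nonlinear equations under growth conditions are treated by Jork [10] and Fuica, Jork [8]. The bounds for the control in [7, 8] contain the exponent and the constant of a hypothesis on the unknown solution, so they cannot be evaluated. The accompanying efficiency estimates involve the errors of the state and the adjoint state as well.

We show that the regularized control itself reveals its error. Put

$$G(u):=\int_{\{r>0\}}\frac{(u_b-u)(u-u_a)}{r}\,d\mu ,$$

which is $\int_D(1-u^2)\,d\mu$ for the bounds $\pm1$. We choose $\alpha(h)$ by the rule (2.1), denote the solution of (1.2) by $u_{\alpha(h),h}$, and set $\eta_h:=G(u_{\alpha(h),h})$. Under Assumption 1.1 alone, every solution $u_0$ of (1.1) satisfies the upper bound in

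$$\tfrac12\eta_h\le\|u_0-u_{\alpha(h),h}\|_{L^1(D)}\le2\eta_h. \tag{1.5}$$

The lower bound holds whenever $u_0$ is bang-bang. Under a growth condition that is weaker than (1.3), the error is at most a multiple of

$$R_\kappa:=\min\big\{\delta_\infty^\kappa,\ \delta_2^{2\kappa/(\kappa+2)}\big\}+\min\big\{(M\delta_2)^\kappa,\ \delta_2^{2\kappa/(\kappa+1)}\big\}, \tag{1.6}$$

where $M$ bounds the norm of $S^*:Y\to L^\infty(D)$. For finite $M$ and $\kappa\neq1$, this improves both exponents in (1.4). These statements, together with an oracle inequality, form our main result, Theorem 2.2.

Section 3 contains lower bounds. The rate $R_\kappa$ cannot be improved by any method, and the rule of [16] fails to attain it for $\kappa>1$. Moreover, under the hypotheses of Theorem 3.2, no method can guarantee an error below $\eta_h/2$ for the given discrete problem once the error levels are enlarged by a fixed factor. To our knowledge, (1.5) and these lower bounds are new.

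Several ingredients are due to others. The closest precursor of (1.5) is [2, Theorem 15], where a bound on the inactive sets of the undiscretized regularized solutions yields a rate for the regularization error. Proposition 1.4 restates classical facts on constrained Tikhonov regularization [6, Section 5.4]. The functional $G$ is known in topology optimization as the measure of non-discreteness [15]. Balancing an increasing against a decreasing error term is familiar from Lepskii's principle [12], and two-point lower bounds are standard in optimal recovery [13]. The qualitative link between the bang-bang property and stability is studied by Domínguez Corella, Wachsmuth [5].

### 1.1. Notation

We write $\|\cdot\|_q$ for the norm of $L^q(D)$ and $(\cdot,\cdot)$ for the inner product of $L^2(D)$. Solutions of (1.2) are denoted by $u_{\alpha,h}$, with $y_{\alpha,h}:=S_hu_{\alpha,h}$ and $p_{\alpha,h}:=S_h^*(y_{\alpha,h}-z)$. The index $h$ is dropped if $S_h$ is replaced by $S$. In particular, $u_0$ is any solution of (1.1).

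For $u\in U_{ad}$, let $\hat u:=(u-m)/r\in[-1,1]$ on $\{r>0\}$ and $\hat u:=0$ elsewhere. Then $G(u)=\int_D r(1-\hat u^2)\,d\mu$. We also set

$$X(u,w):=\int_D r(1-\hat u\hat w)\,d\mu,\qquad N(u,w):=\int_D r(\hat u-\hat w)^2\,d\mu .$$

### 1.2. Assumptions and preliminary results

Throughout, $(D,\Sigma,\mu)$ is a finite measure space, $u_a\le u_b$ belong to $L^\infty(D)$, and $L:=\|u_b-u_a\|_\infty>0$. We fix $M\in(0,\infty]$ with $\|S^*y\|_\infty\le M\|y\|_Y$ for all $y\neq0$. The following standing assumption is that of [16], except that we allow $\delta_\infty=\infty$. An infinite value of $\delta_\infty$ or $M$ means that no such bound is available.

**Assumption 1.1.** There are numbers $\delta_2=\delta_2(h)\in(0,\infty)$ and $\delta_\infty=\delta_\infty(h)\in(0,\infty]$ such that for all $\alpha\ge0$

$$\|(S-S_h)u_{\alpha,h}\|_Y+\|(S^*-S_h^*)(y_{\alpha,h}-z)\|_2\le\delta_2,\qquad \|(S^*-S_h^*)(y_{\alpha,h}-z)\|_\infty\le\delta_\infty .$$

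We collect this information in the function

$$\psi(t):=\min\big\{\delta_\infty,\ \delta_2\sqrt{L/t}\big\}+\min\big\{M\delta_2,\ \delta_2^2/(2t)\big\},\qquad t>0, \tag{1.7}$$

with $\psi(0):=\delta_\infty+M\delta_2$. It is continuous and nonincreasing from $[0,\infty)$ to $(0,\infty]$. The function $\Psi(t):=t\psi(t)$, with $\Psi(0):=0$, is nondecreasing.

The next assumption is used only where it is named.

**Assumption 1.2.** The solution $u_0$ is bang-bang, and there are $\kappa,c_0>0$ such that $J(u)-J(u_0)\ge c_0\|u-u_0\|_1^{1+1/\kappa}$ for all $u\in U_{ad}$.

It is known that (1.3) implies Assumption 1.2; see [2, Lemma 8]. Indeed, $u_0$ is then bang-bang and

$$J(u)-J(u_0)\ge\int_D|p_0||u-u_0|\,d\mu\ge\epsilon\big(\|u-u_0\|_1-Lc\,\epsilon^\kappa\big),$$

and one chooses $\epsilon$ with $2Lc\,\epsilon^\kappa=\|u-u_0\|_1$.

**Lemma 1.3.** *For $u,w\in U_{ad}$ we have $\|u-w\|_1\le X(u,w)$, with equality if $w$ is bang-bang. Moreover,*

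$$2X(u,w)=G(u)+G(w)+N(u,w),\qquad (\hat u,u-w)=X(u,w)-G(u). \tag{1.8}$$

*Proof.* For $s,t\in[-1,1]$ we have $1-st\mp(s-t)=(1\mp s)(1\pm t)\ge0$. If $|t|=1$, one of these two products vanishes. This proves the first claim, since $u-w=r(\hat u-\hat w)$. The identities (1.8) hold for the integrands. ∎

### 1.3. Optimality conditions

The penalty in (1.2) equals $\frac\alpha2(\|r\|_1-G(u))$. On $U_{ad}$, the functional $G$ is strictly concave and Lipschitz continuous in $L^1(D)$. Hence all problems above are solvable, uniquely if $\alpha>0$, and the optimal states are always unique. For $\alpha\ge0$ the solutions are characterized by

$$(p_\alpha+\alpha\hat u_\alpha,\,u-u_\alpha)\ge0,\qquad (p_{\alpha,h}+\alpha\hat u_{\alpha,h},\,u-u_{\alpha,h})\ge0\qquad\forall u\in U_{ad}. \tag{1.9}$$

Among the solutions of (1.1), exactly one maximizes $G$. We call it $u^\dagger$.

### 1.4. Regularization error estimates

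**Proposition 1.4.** *For $0\le\alpha<\beta$ it holds that*

$$G(u_\alpha)\le G(u_\beta),\qquad \|u_\alpha-u_\beta\|_1\le G(u_\beta).$$

*The map $\alpha\mapsto G(u_\alpha)$ is continuous on $(0,\infty)$ and tends to $\|r\|_1$ as $\alpha\to\infty$. The same statements hold for $u_{\alpha,h}$. Finally, $u_\alpha\to u^\dagger$ in $L^1(D)$ as $\alpha\to0$.*

*Proof.* Write $X$ and $N$ for the values at $(u_\alpha,u_\beta)$. We add the inequalities (1.9) for $\alpha$ and $\beta$ and use $(p_\alpha-p_\beta,u_\alpha-u_\beta)\ge0$. By (1.8) this gives $\alpha(X-G(u_\alpha))+\beta(X-G(u_\beta))\le0$, that is,

$$(\alpha+\beta)N\le(\beta-\alpha)\big(G(u_\beta)-G(u_\alpha)\big).$$

Monotonicity follows. So does continuity, because $0\le G\le\|r\|_1$ and $\|u_\alpha-u_\beta\|_1^2\le\|r\|_1N$. We also obtain $N\le G(u_\beta)-G(u_\alpha)$, whence $X\le G(u_\beta)$ by (1.8). Comparison with the control $m$ yields $\frac\alpha2(\|r\|_1-G(u_\alpha))\le J(m)$, which gives the limit at infinity. These arguments apply to $S_h$ as well.

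As $\alpha\to0$, all weak limit points of $u_\alpha$ solve (1.1). Since $G$ is weakly upper semicontinuous, $\lim_{\alpha\to0}G(u_\alpha)\le G(u^\dagger)$. Hence $N(u^\dagger,u_\alpha)\le G(u_\alpha)-G(u^\dagger)\to0$. ∎

**Lemma 1.5.** *Under Assumption 1.2, $G(u_\beta)\le2(\beta/c_0)^\kappa$ for all $\beta>0$.*

*Proof.* Let $E:=\|u_\beta-u_0\|_1$. Lemma 1.3 gives $G(u_\beta)\le2E$. The minimality of $u_\beta$ and $G(u_0)=0$ imply $c_0E^{1+1/\kappa}\le J(u_\beta)-J(u_0)\le\frac\beta2G(u_\beta)\le\beta E$. ∎

### 1.5. Discretization error estimates

**Lemma 1.6.** *Let $\alpha>0$ and $v:=u_{\alpha,h}$. For all $w\in U_{ad}$,*

$$J(v)-J(w)+\alpha\big(X(v,w)-G(v)\big)\le\Psi(\|v-w\|_1). \tag{1.10}$$

*For $\beta\ge0$ and $X:=X(v,u_\beta)$,*

$$\alpha\big(X-G(v)\big)+\beta\big(X-G(u_\beta)\big)\le\Psi(X). \tag{1.11}$$

*Proof.* Put $e:=v-w$, $\zeta:=(S_h-S)v$, and $\xi:=(S_h^*-S^*)(y_{\alpha,h}-z)$. We may assume $e\ne0$. Since $p_{\alpha,h}=S^*(Sw-z+Se+\zeta)+\xi$, we have

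$$(p_{\alpha,h},e)=J(v)-J(w)+\tfrac12\|Se\|_Y^2+(\zeta,Se)_Y+(\xi,e).$$

Young's inequality and the identity $(\zeta,Se)_Y=(S^*\zeta,e)$ show that

$$\tfrac12\|Se\|_Y^2+(\zeta,Se)_Y\ge-\min\{\delta_2^2/2,\ M\delta_2\|e\|_1\}.$$

From $\|e\|_2^2\le L\|e\|_1$ we get

$$|(\xi,e)|\le\min\big\{\delta_\infty\|e\|_1,\ \delta_2\sqrt{L\|e\|_1}\big\}.$$

Therefore $(p_{\alpha,h},e)\ge J(v)-J(w)-\Psi(\|e\|_1)$. On the other hand, (1.9) and (1.8) give $(p_{\alpha,h},e)\le-\alpha(X(v,w)-G(v))$. This proves (1.10).

For $w=u_\beta$, convexity and (1.9) yield

$$J(v)-J(u_\beta)\ge(p_\beta,v-u_\beta)\ge\beta\big(X-G(u_\beta)\big).$$

Now (1.11) follows because $\Psi$ is nondecreasing and $\|v-u_\beta\|_1\le X$. ∎

Inequality (1.11) can be read in two directions. The first gives an a posteriori estimate and the second an a priori estimate.

**Lemma 1.7.** *Let $\alpha>0$, $v:=u_{\alpha,h}$, and $t\ge0$.*

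*(a) If $\alpha\ge2\psi(t)$ and $G(v)\le t$, then $X(v,u_0)\le2t$.*

*(b) If $\beta\ge\alpha+2\psi(t)$ and $G(u_\beta)\le t$, then $G(v)\le4t$ and $\|v-u_0\|_1\le3t$.*

*Proof.* We use the following implication for real numbers $\gamma$ and $x\ge0$:

$$\gamma\ge2\psi(t)\ \text{ and }\ \gamma(x-t)\le\Psi(x)\quad\Longrightarrow\quad x\le2t .$$

It holds because $x>t$ implies $\Psi(x)\le x\psi(t)\le\gamma x/2$.

Part (a) follows with $\gamma=\alpha$ from (1.11) for $\beta=0$.

For (b), let $X:=X(v,u_\beta)$. By (1.8), $X-G(v)\ge G(u_\beta)-X$. Hence (1.11) gives $(\beta-\alpha)(X-G(u_\beta))\le\Psi(X)$, and so $X\le2t$. Consequently $G(v)\le2X\le4t$. By Proposition 1.4, $\|v-u_0\|_1\le X+G(u_\beta)\le3t$. ∎

## 2. Parameter choice by balancing

Lemma 1.7(a) certifies the error of $u_{\alpha,h}$ in terms of $G(u_{\alpha,h})$ once $\alpha$ is large enough. Since $G(u_{\alpha,h})$ grows with $\alpha$, we take the smallest such parameter. That is, we define $\alpha(h)$ by

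$$\alpha=2\,\psi\big(G(u_{\alpha,h})\big), \tag{2.1}$$

and we set $\eta_h:=G(u_{\alpha(h),h})$. Besides the control bounds and the discrete solutions, the rule uses only $\delta_2$, $\delta_\infty$, and $M$.

**Lemma 2.1.** *Equation (2.1) has exactly one solution $\alpha(h)\in(0,\infty)$.*

*Proof.* By Proposition 1.4, the function $F(\alpha):=\alpha-2\psi(G(u_{\alpha,h}))$ is continuous and nondecreasing from $(0,\infty)$ to $[-\infty,\infty)$. It is strictly increasing where it is finite. It is negative for $\alpha<2\psi(\|r\|_1)$ and tends to $\infty$ as $\alpha\to\infty$. ∎

In particular, $\alpha(h)$ can be found by bisection. We come to the main result.

**Theorem 2.2.** *Let Assumption 1.1 hold, and let $u_0$ be any solution of (1.1).*

*(i) It holds that*

$$\|u_0-u_{\alpha(h),h}\|_1\le2\eta_h,\qquad \|y_0-y_{\alpha(h),h}\|_Y\le\delta_2+\sqrt{2\alpha(h)\eta_h}.$$

*If $u_0$ is bang-bang, then also $\|u_0-u_{\alpha(h),h}\|_1\ge\eta_h/2$. Every unregularized discrete solution satisfies $\|u_0-u_{0,h}\|_1\le3\eta_h$.*

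*(ii) If $t\ge0$ satisfies $\psi(t)<\infty$ and $G(u_{4\psi(t)})\le t$, then $\|u_0-u_{\alpha(h),h}\|_1\le3t$ and $\eta_h\le4t$. In particular, if $u_0$ is bang-bang and $\delta:=\delta_\infty+M\delta_2$ is finite, then*

$$\|u_0-u_{\alpha(h),h}\|_1\le6\,\|u_0-u_{4\delta}\|_1. \tag{2.2}$$

*(iii) If Assumption 1.2 holds, in particular if (1.3) holds, then*

$$\|u_0-u_{\alpha(h),h}\|_1+\eta_h\le C\,R_\kappa ,$$

*where $R_\kappa$ is given by (1.6) and $C$ depends only on $\kappa$, $c_0$, and $L$.*

*Proof.* We abbreviate $\alpha:=\alpha(h)$, $v:=u_{\alpha,h}$, $\eta:=\eta_h$, and $X:=X(v,u_0)$.

(i) Lemma 1.7(a) with $t=\eta$ and (1.8) give $\eta/2\le X\le2\eta$. By Lemma 1.3, this proves both bounds for $\|u_0-v\|_1$. Proposition 1.4 gives $\|u_{0,h}-v\|_1\le\eta$, which proves the bound for $u_{0,h}$.

The monotonicity of $\psi$ and $\Psi$ and the rule (2.1) imply $\Psi(X)\le\frac\alpha2\max\{X,\eta\}\le\alpha X$. Hence (1.10) yields

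$$\tfrac12\|Sv-y_0\|_Y^2\le J(v)-J(u_0)\le\alpha\eta .$$

The estimate for the states follows from $\|Sv-y_{\alpha,h}\|_Y\le\delta_2$.

(ii) If $\eta\le t$, the claim follows from (i). Otherwise $\alpha=2\psi(\eta)\le2\psi(t)$, and Lemma 1.7(b) applies with $\beta=4\psi(t)$.

For (2.2), take $t:=G(u_{4\delta})$. This value is admissible because $\psi\le\delta$ and $G(u_\beta)$ is nondecreasing in $\beta$. By Lemma 1.3, $t\le2\|u_0-u_{4\delta}\|_1$.

(iii) Let $A$ and $B$ be the two minima in (1.6). The first summand of $\psi(A)$ is at most $\max\{1,\sqrt L\}A^{1/\kappa}$. This is clear if $A=\delta_\infty^\kappa$, and otherwise $\delta_2A^{-1/2}=A^{1/\kappa}$. Likewise, the second summand of $\psi(B)$ is at most $B^{1/\kappa}$: either $M\delta_2=B^{1/\kappa}$ or $\delta_2^2/B=B^{1/\kappa}$. Both summands are nonincreasing, so

$$\psi(t)\le(2+\sqrt L)\,R_\kappa^{1/\kappa}\qquad\text{for } t\ge R_\kappa. \tag{2.3}$$

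By Lemma 1.5, the hypothesis of (ii) holds for $t:=\max\{1,\,2(4(2+\sqrt L)/c_0)^\kappa\}\,R_\kappa$. ∎

Estimate (2.2) bounds the total error by a pure regularization error of the continuous problem. It therefore transfers any rate of the latter, algebraic or not, to the discrete scheme.

If (1.1) has a solution that is not bang-bang, then $\eta_h$ does not tend to zero. A small change of the rule gives convergence in this case too, at the price of a factor four.

**Corollary 2.3.** *Let $\bar\alpha(h)$ be the largest $\alpha\in[\alpha(h),\,\alpha(h)+\delta_2^{2/3}]$ with $G(u_{\alpha,h})\le4\eta_h$. Then $\|u_0-u_{\bar\alpha(h),h}\|_1\le8\eta_h$. If $\delta_2(h)\to0$ as $h\to0$, then $u_{\bar\alpha(h),h}\to u^\dagger$ in $L^1(D)$.*

*Proof.* The bound is Lemma 1.7(a) with $t=4\eta_h$.

Let $g:=G(u^\dagger)$, and suppose first that $g=0$. Then $G(u_\beta)\to0$ as $\beta\to0$. For fixed $t>0$ we have $\psi(t)\to0$ as $h\to0$. Theorem 2.2(ii) shows that $\eta_h\to0$.

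Now let $g>0$. By (1.8) and Lemma 1.7(a), $g+\eta_h\le2X(u_{\alpha(h),h},u^\dagger)\le4\eta_h$. Thus $\eta_h\ge g/3$ and $\alpha(h)=O(\delta_2)$. Put $a:=\alpha(h)+\delta_2^{2/3}$. Inequality (1.11) with $\alpha=\beta=a$ gives

$$a\,N(u_{a,h},u_a)\le\Psi(2\|r\|_1)=O(\delta_2).$$

Together with Proposition 1.4, this shows $u_{a,h}\to u^\dagger$ in $L^1(D)$, and hence $G(u_{a,h})\to g$. Since $4\eta_h\ge4g/3$, we have $\bar\alpha(h)=a$ for small $h$. ∎

We next consider the uncentered penalty used in [16], under the condition on the bounds imposed in [16, Lemma 2.2]. The role of $G$ is taken by $d(u):=\int_D\min\{u-u_a,\,u_b-u\}\,d\mu$.

**Proposition 2.4.** *Let $-\Lambda\le u_a\le-\sigma$ and $\sigma\le u_b\le\Lambda$ with constants $\sigma,\Lambda>0$. Replace the penalty in (1.2) by $\frac\alpha2\|u\|_2^2$, and let Assumption 1.1 hold for the resulting solutions $u_{\alpha,h}$. Then the equation $\sigma\alpha=2\psi(d(u_{\alpha,h}))$ has a positive solution. For each such solution, $v:=u_{\alpha,h}$ satisfies*

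$$\|u_0-v\|_1\le\frac{8\Lambda}{\sigma}\,d(v).$$

*If $u_0$ is bang-bang, then $\|u_0-v\|_1\ge d(v)$. Under Assumption 1.2, $\|u_0-v\|_1\le CR_\kappa$ with $C=C(\kappa,c_0,\sigma,\Lambda)$.*

*Proof.* The control $u_{\alpha,h}$ depends continuously on $\alpha>0$ and tends to $0$ as $\alpha\to\infty$. Since $d$ is bounded and $d(0)>0$, a solution exists by the intermediate value theorem. The lower bound is immediate from the definition of $d$.

Let $E:=\|u_0-v\|_1>0$ and $K:=8\Lambda/\sigma$. The proof of (1.10) gives

$$J(v)-J(u_0)+\alpha(v,v-u_0)\le\Psi(E). \tag{2.4}$$

At a point $x\in D$, let $b$ be the bound nearest to $v$, and put $s:=|v-b|$. Then

$$v(v-u_0)=b(b-u_0)+(v-b)(v+b-u_0)\ge\sigma|b-u_0|-3\Lambda s\ge\sigma|v-u_0|-4\Lambda s .$$

Hence $\sigma\alpha E\le4\Lambda\alpha\,d(v)+\Psi(E)$. If $E>d(v)$, then $\Psi(E)\le\sigma\alpha E/2$. In either case $E\le Kd(v)$.

It follows that $\sigma\alpha\le2\psi(E/K)\le2K\psi(E)$. Under Assumption 1.2, (2.4) therefore yields

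$$c_0E^{1/\kappa}\le\psi(E)+\alpha\Lambda\le(1+2K\Lambda/\sigma)\,\psi(E).$$

If $E>R_\kappa$, we conclude with (2.3). ∎

## 3. Optimality of the rule

In this section, $\mu$ is nonatomic and $u_b=-u_a=1$. We construct two operators that are compatible with the same discrete problem but have distant solutions. No method that sees only the discrete problem can be accurate for both.

We use Lyapunov's convexity theorem in the following form [11]. Given $f_1,\dots,f_k\in L^1(D)$ and a measurable $v$ with $|v|\le1$, there is a $w$ with $|w|=1$ a.e. and $\int_D f_jw\,d\mu=\int_D f_jv\,d\mu$ for all $j$. By applying this on the set $\{|v|<1\}$, we may require that $w=v$ wherever $|v|=1$.

**Lemma 3.1.** *Let $\alpha>0$, $\eta:=G(u_{\alpha,h})$, and $\rho:=\|y_{\alpha,h}-z\|_Y$. Suppose that $\rho>0$ and $4\alpha\eta\le\rho^2$. Then there are $S_1,S_2\in\mathcal L(L^2(D),Y)$ with the following properties.*

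*(a) Problem (1.1) with $S=S_i$ has a unique solution $w_i$, which is bang-bang, and $\|w_1-w_2\|_1=\eta$.*

*(b) The corresponding adjoint states have modulus at least $|p_{\alpha,h}|/2$ a.e.*

*(c) For all $u\in U_{ad}$,*

$$\|(S_i-S_h)u\|_Y\le\frac{2\alpha\eta}{\rho},\qquad \|S_i^*-S_h^*\|_{Y\to L^2}\le\frac{2\alpha\sqrt\eta}{\rho},\qquad \|S_i^*-S_h^*\|_{Y\to L^\infty}\le\frac{2\alpha}{\rho}.$$

*Proof.* Write $v:=u_{\alpha,h}$, $p:=p_{\alpha,h}$, and $\omega:=y_{\alpha,h}-z$. By (1.9), $v$ is the pointwise projection of $-p/\alpha$ onto $[-1,1]$.

Since $S_h$ has finite rank, Lyapunov's theorem provides bang-bang controls $w_1$ and then $w_2$, equal to $v$ where $|v|=1$, such that

$$S_hw_i=S_hv,\qquad (w_i,v)=\|v\|_2^2,\qquad (w_i,\operatorname{sign}v)=\|v\|_1,\qquad (w_2,w_1)=(v,w_1).$$

Consequently, $\|w_1-w_2\|_1=\mu(D)-(w_1,w_2)=\mu(D)-\|v\|_2^2=\eta$.

Let $D_i:=\{w_iv\le0\}$, which is a subset of $\{|v|<1\}$. We have

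$$2\mu\{w_iv<0\}=\int_{\{v\ne0\}}(1-w_i\operatorname{sign}v)\,d\mu=\int_{\{v\ne0\}}(1-|v|)\,d\mu .$$

Adding $\mu\{v=0\}$, we find $\mu(D_i)\le\eta$.

Define $\xi_i:=-(p+\alpha w_i)\mathbf 1_{D_i}$ and $q_i:=p+\xi_i$. On $D_i$ we have $|p|<\alpha$ and $q_i=-\alpha w_i$. Outside $D_i$ we have $w_i=\operatorname{sign}v$ and $pv<0$. Therefore

$$|\xi_i|\le2\alpha\mathbf 1_{D_i},\qquad q_iw_i<0,\qquad |q_i|\ge|p|\qquad\text{a.e.}$$

Now put

$$S_iu:=S_hu+\rho^{-2}(\xi_i,u)\,\omega .$$

The bounds in (c) follow from those for $\xi_i$ and $\mu(D_i)$. Furthermore, $S_iw_i-z=s_i\omega$ with

$$s_i=1+\rho^{-2}(\xi_i,w_i)\ge1-2\alpha\eta/\rho^2\ge\tfrac12 .$$

The adjoint state of $w_i$ is thus $S_i^*(s_i\omega)=s_iq_i$. It is nonzero a.e., and its sign is opposite to that of $w_i$. Hence $w_i$ is the unique solution, and (b) holds. ∎

The first consequence concerns each individual problem.

**Theorem 3.2.** *Let Assumption 1.1 hold with $\delta_2\le\delta_\infty$. Suppose that $M<\infty$ and $\rho_0:=\|y_0-z\|_Y>0$. There are $K,\epsilon>0$, depending only on $M$, $\mu(D)$, $\|z\|_Y$, and $\rho_0$, such that the following holds whenever $\delta_2\le\epsilon$.*

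*There are operators $S_1,S_2$ that satisfy Assumption 1.1 with the given $S_h$ and $z$ and with the error levels $K\delta_2$, $K\delta_\infty$. They also satisfy $\|S_i^*-S_h^*\|_{Y\to L^\infty}\le K\delta_\infty$. The corresponding problems (1.1) have unique bang-bang solutions $w_1,w_2$, and every $\tilde u\in L^1(D)$ obeys*

$$\max_{i=1,2}\|\tilde u-w_i\|_1\ \ge\ \tfrac12\eta_h\ \ge\ \tfrac14\|u_0-u_{\alpha(h),h}\|_1 .$$

*Proof.* We apply Lemma 3.1 with $\alpha=\alpha(h)$ and $\eta=\eta_h$. Let $\epsilon\le\min\{1,\rho_0/2\}$. Then $\rho\ge\rho_0-\delta_2\ge\rho_0/2$. From (2.1), $L=2$, and $\min\{a,b\}\le\sqrt{ab}$ we obtain

$$\alpha\le2(1+M)\delta_\infty,\qquad \alpha\sqrt\eta\le\big(2\sqrt2+\sqrt{2M}\big)\delta_2,\qquad \alpha\eta\le\sqrt{\mu(D)}\;\alpha\sqrt\eta .$$

In particular, $4\alpha\eta\le\rho^2$ if $\epsilon$ is small.

Comparison with the control $0$ gives $\|y_{\beta,h}-z\|_Y\le\|z\|_Y$ for all $\beta\ge0$. Hence Lemma 3.1(c) implies the claims on $S_i$. The final inequalities follow from $\|w_1-w_2\|_1=\eta_h$ and Theorem 2.2(i). ∎

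The second consequence is that both terms of $R_\kappa$ are necessary, whatever the relative size of $\delta_2$ and $\delta_\infty$.

**Theorem 3.3.** *Let $\kappa>0$, $D=(-1,1)$ with Lebesgue measure, $Y=\mathbb R^2$, $z=(3,0)$, and $M=4$. There are $c,\epsilon>0$, depending only on $\kappa$, with the following property.*

*For all $\delta_2,\delta_\infty\in(0,\epsilon]$ there exist $S_h$ and two operators $S$, each of which satisfies Assumption 1.1, the bound $\|S^*\|_{Y\to L^\infty}\le M$, and (1.3) with constant $2^{1+\kappa}$. The solutions of the two problems (1.1) have $L^1$-distance at least $cR_\kappa$.*

*Proof.* Let $\epsilon\le1$ and $\varphi(x):=\operatorname{sign}(x)|x|^{1/\kappa}$. Condition (1.3) holds with the stated constant as soon as $|p_0|\ge|\varphi|/2$. It suffices to give one example for each of the two minima $A$ and $B$ in (1.6).

*The term $A$.* Let $S_hu:=((\varphi,u),0)$. Then $y_{\alpha,h}-z=(-\rho,0)$ with $1\le\rho\le3$, and $p_{\alpha,h}=-\rho\varphi$. For $0<\alpha\le1$, the projection formula gives

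$$\eta=G(u_{\alpha,h})=\frac{4}{\kappa+2}\Big(\frac\alpha\rho\Big)^\kappa\le2\alpha^\kappa. \tag{3.1}$$

Choose $\alpha:=\frac1{13}\min\{\delta_\infty,\delta_2^{2/(\kappa+2)}\}$. Then

$$4\alpha\eta\le1,\qquad 6\alpha\le\delta_\infty,\qquad 2\alpha\eta+6\alpha\sqrt\eta\le13\alpha^{1+\kappa/2}\le\delta_2 .$$

Lemma 3.1 therefore provides two operators with all required properties. Their solutions have distance $\eta\ge cA$.

*The term $B$.* Write $\delta:=\delta_2$ and put

$$t:=48^{-\kappa}\min\{\delta^\kappa,\delta^{2\kappa/(\kappa+1)}\},\qquad a:=\min\{1,\delta/(4t)\}.$$

Then $a\delta\ge12t^{1/\kappa}$. We take $\epsilon$ so small that $t\le\frac12$ and $\delta^2\le2^{-1-1/\kappa}$. With $\chi:=a\mathbf 1_{(-t,t)}$ and $g:=\operatorname{sign}(x)\mathbf 1_{\{|x|>1/2\}}$, define

$$S_hu:=\big((\varphi,u),(\chi,u)\big),\qquad S_\pm u:=\big((\varphi,u),\,(\chi,u)\mp\delta(g,u)\big).$$

Clearly $\|S_\pm^*\|_{Y\to L^\infty}\le4$.

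The discrete problem is invariant under the map $u(x)\mapsto-u(-x)$, which changes the sign of the second component of the state. Since optimal states are unique, this component vanishes for all $\alpha\ge0$. Hence $(S_\pm^*-S_h^*)(y_{\alpha,h}-z)=0$. Since also $\|(S_\pm-S_h)u\|_Y\le\delta$ on $U_{ad}$, Assumption 1.1 holds.

Let $w_\pm:=\pm1$ on $(-t,t)$ and $w_\pm:=\operatorname{sign}x$ elsewhere. Then $S_\pm w_\pm-z=(-\rho,\mp b)$ with $1\le\rho\le3$ and $b=\delta-2at\in[\delta/2,\delta]$. The adjoint state of $w_\pm$ is

$$-\rho\varphi\mp b\chi+b\delta g .$$

On $(-t,t)$ we have $b\chi\ge6t^{1/\kappa}\ge2\rho|\varphi|$. On $\{|x|>1/2\}$ we have $b\delta\le|\varphi|/2$. Thus the adjoint state has modulus at least $|\varphi|/2$, and its sign is opposite to that of $w_\pm$. It follows that $w_\pm$ are the unique solutions. Their distance is $4t\ge cB$. ∎

**Remark 3.4.** For $\kappa>1$, the exponent in (1.4) is a limitation of the rule in [16] and not only of its analysis. That rule takes the supremum of all $\alpha$ with $I_{\alpha,h}\le\delta_2^2+\delta_\infty^2$. For the bounds $\pm1$,

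$$I_{\alpha,h}=\alpha\int_D|u_{\alpha,h}|\,(1-|u_{\alpha,h}|)\,d\mu\le\alpha\,G(u_{\alpha,h}).$$

Consider the first example above with $S=S_h$ and $\delta_2=\delta_\infty=\delta\le1$. By (3.1), the rule selects $\alpha\ge\delta^{2/(\kappa+1)}$. Lemma 1.3, Proposition 1.4, and (3.1) then show that its error is at least $c\,\delta^{2\kappa/(\kappa+1)}$. The rule (2.1) has error $O(\delta^\kappa)$.

## 4. Application to the control of an elliptic equation

Let $\Omega=D\subset\mathbb R^n$, $n=2,3$, be a bounded convex polygon or polyhedron. Let $Y=L^2(\Omega)$ and $u_b=-u_a=1$, and let $y=Su\in H_0^1(\Omega)$ solve $-\Delta y=u$. We define $S_h$ by continuous piecewise linear finite elements on shape regular meshes of size $h$. Both operators are self-adjoint, and $M$ can be taken finite.

The lower bounds of Section 3 concern general operator perturbations. We do not claim that they are attained by this particular discretization.

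### 4.1. A priori error estimates

The Aubin–Nitsche argument gives $\|(S-S_h)f\|_2\le C_0h^2\|f\|_2$; see [1]. Since $\|y_{\alpha,h}-z\|_2\le\|z\|_2$, Assumption 1.1 holds with

$$\delta_2=C_0h^2\big(|\Omega|^{1/2}+\|z\|_2\big),\qquad\delta_\infty=\infty .$$

The integrand of $\eta_h=\int_\Omega(1-u_{\alpha(h),h}^2)\,dx$ is piecewise quadratic. Hence an explicit bound for $C_0$ suffices to make (1.5) fully computable, since one may always use $M=\infty$.

Under Assumption 1.2, Theorem 2.2(iii) gives the order $h^{4\kappa/(\kappa+2)}$. If a maximum norm bound $\delta_\infty\ge\delta_2$ is available and $M$ is taken finite, it gives the smaller of this quantity and $\delta_\infty^\kappa$.

### 4.2. A posteriori error estimates

Residual estimators, such as those in [7, 14], yield error bounds that depend on $\alpha$. For such bounds, [16, Corollary 3.2] estimates states and adjoint states. Our argument also covers the control.

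Let $\alpha$ range over the grid $\{2^j\alpha_0:j\in\mathbb Z\}$ with $\alpha_0>0$. Suppose that the inequalities of Assumption 1.1 hold for $u_{\alpha,h}$ with computable positive numbers $\delta_2^\alpha\le\delta_2$ and $\delta_\infty^\alpha\le\delta_\infty$. Define $\psi^\alpha$ by (1.7) with these numbers, and set

$$\theta(\alpha):=\min\{t\ge G(u_{\alpha,h}):\ 2\psi^\alpha(t)\le\alpha\}.$$

**Corollary 4.1.** *Every grid value satisfies $\|u_0-u_{\alpha,h}\|_1\le2\theta(\alpha)$. If $t>0$ and $G(u_{8\psi(t)})\le t$, then $\theta(\alpha)\le4t$ for some grid value. Under Assumption 1.2, $\inf_\alpha\theta(\alpha)\le CR_\kappa$.*

*Proof.* Lemma 1.7(a) uses Assumption 1.1 only for the parameter at hand. This proves the first claim.

For the second, take the grid value $\alpha\in[2\psi(t),4\psi(t))$. Lemma 1.7(b) with $\beta=8\psi(t)$ gives $G(u_{\alpha,h})\le4t$. Moreover, $2\psi^\alpha(4t)\le2\psi(t)\le\alpha$. The last claim follows from (2.3) and Lemma 1.5. ∎

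### 4.3. An example without the measure condition

Let $\Omega=(0,1)^2$, and let $B$ be a disc whose closure lies in $(0,\frac12)^2$. Choose a smooth $\omega\ge0$ that equals $1$ outside $B$ and vanishes on a smaller disc. Put

$$p_0:=\omega\sin(2\pi x_1)\sin(2\pi x_2).$$

Let $u_0:=-1$ on $B$ and $u_0:=-\operatorname{sign}p_0$ elsewhere, and set $z:=Su_0+\Delta p_0$. Then $u_0$ solves (1.1) with adjoint state $p_0$. Since $p_0$ vanishes on a disc, (1.3) fails for every $\kappa$, and [16, Theorem 2.7] does not apply.

Nevertheless, Assumption 1.2 holds for every $\kappa<1$. To see this, let $u\in U_{ad}$ and $e:=u-u_0$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B$. Since $e\ge0$ on $B$,

$$\|e\|_{L^1(B)}\le(\chi,e)+\|e\|_{L^1(\Omega\setminus B)}\le\|\Delta\chi\|_2\|Se\|_2+\|e\|_{L^1(\Omega\setminus B)} .$$

On $\Omega\setminus B$, the set $\{|p_0|\le\epsilon\}$ has measure $O(\epsilon|\log\epsilon|)$ as $\epsilon\to0$. The argument following Assumption 1.2 therefore gives

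$$J(u)-J(u_0)=(p_0,e)+\tfrac12\|Se\|_2^2\ge c\,\|e\|_{L^1(\Omega\setminus B)}^{1+1/\kappa}+\tfrac12\|Se\|_2^2 .$$

As $\|Se\|_2$ is bounded and $1+1/\kappa>2$, these two estimates yield Assumption 1.2. Hence the rule (2.1) has error $O(R_\kappa)$ for every $\kappa<1$, and (1.5) determines this error up to a factor of two on every mesh.
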